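# Motiflets of Random Walks – The Shape and Extent of Motifs That Arise by Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

The top $k$-Motiflet of a time series consists of the $k$ subsequences of length $l$, without trivial matches, whose largest pairwise z-normalized distance is smallest. This distance is the extent $EF(k)$. Top Motiflets also exist in a random walk, which has no repeated structure. We ask what they look like.

Consider a Gaussian random walk of length $n$, put $L=\log(n/l)$, and let $l,L\to\infty$ with $L=O(l)$. Simultaneously for all $k\le (n/l)^{o(1)}$, we prove that every member of the top $k$-Motiflet converges, up to sign, to half a period of a cosine. We also determine the extent function to first order in closed form. For $L=o(l)$ it is
$$EF(k)\sim \frac{\pi}{L}\sqrt{\frac{l\,(k-1)}{2k}} .$$
For bounded $k$ and $L\le l$, the elbow plot asymptotically has no elbow, although top Motiflets of different sizes share at most one subsequence.

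Finally, we consider symmetric steps with power-law tails of index $\tau>2$, fixed $k$, and $n=l^{\mu+o(1)}$. The cosine law persists for $1<\mu<\tau/2$. For $\mu>\tau/2$, the top Motiflet is a single jump.

## 1 Introduction

Motif discovery searches a time series for short patterns that recur. Schäfer and Leser [1] formulate the task through $k$-Motiflets. The user chooses a number $k$ of occurrences, and the method returns the $k$ most similar subsequences. Their extent, plotted against $k$, is then used to decide which motifs are meaningful.

This procedure always returns something. To interpret its output, one should know what it returns when there is nothing to find. Schäfer and Leser observe that the plot is rather straight on random walks and that their elbow rule nevertheless reports elbows. They leave this case open. We ask a more basic question: *what is the top Motiflet of a random walk?*

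One might expect an arbitrary piece of the walk that happens to occur several times. A typical subsequence does have a random shape, however long it is. The subsequences that match each other best, however, have a deterministic limiting shape. A user who searches a sufficiently long Gaussian walk will see a smooth S-shaped transition between two levels, repeated $k$ times with correlations close to one. An independent walk will give the same pattern or its negative.

The contributions of this paper are the following. The first three concern Gaussian steps with $l\to\infty$, $L=\log(n/l)\to\infty$ and $L=O(l)$.

1. **Shape.** For all $k\le(n/l)^{o(1)}$, the z-normalized members of the top $k$-Motiflet converge in root mean square to $\pm\sqrt2\cos(\pi t)$, $0\le t\le1$ (Theorem 1).
2. **Extent.** In the same range, with $\alpha=1-1/k$,
$$EF(k)\sim\frac{\pi}{\sqrt{2\alpha l}\,\sinh\!\big(L/(\alpha l)\big)}.$$
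We use the trivial-match rule of [1], under which members may share almost half of their points.
3. **Elbows.** For bounded $k$ and $L\le l$, the elbow rule asymptotically reports nothing, yet the top Motiflets are not nested (Corollary 8).
4. **Other steps.** These laws hold for centered steps with a finite moment of order $\tau>2$, provided $n\le l^{\mu}$ for some fixed $\mu<\tau/2$. The exponent $\tau/2$ is sharp. Beyond it, for fixed $k$, symmetric power-law steps of index $\tau$ produce a jump in place of the cosine (Theorem 9).

All results are asymptotic and concern exact top Motiflets. The case $k=2$ is the classical pair motif [2].

## 2 Background and Definitions

We first recall the notions of [1] and then describe the random model. Throughout, $|\cdot|$ is the Euclidean norm.

**Definition 1 (Window and shape).** Let $T=(X_1,\dots,X_n)$. The *window* $x_i\in\mathbb R^l$ at offset $i$ is $(X_i,\dots,X_{i+l-1})$ with its mean subtracted. Its *shape* is $u_i=x_i/|x_i|$.

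The z-normalized subsequence is $\sqrt l\,u_i$, so the z-normalized Euclidean distance is $\sqrt l\,|u_i-u_{i'}|$.

**Definition 2 (Admissible set).** A set of windows is *admissible* if any two offsets differ by more than $l/2$. Two windows are *disjoint* if their offsets differ by at least $l$.

**Definition 3 (Top $k$-Motiflet).** The *extent* of a set of windows is its largest pairwise z-normalized distance. A *top $k$-Motiflet* is an admissible set of $k$ windows of smallest extent. We denote this extent by $EF(k)$ and put $D_k=EF(k)/\sqrt l$.

Subsets of admissible sets are admissible, so $D_k$ is nondecreasing in $k$.

**Definition 4 (Random walk).** $T$ is a *random walk* if $X_t=\xi_1+\dots+\xi_t$ for i.i.d. steps of mean 0 and variance 1. It is *Gaussian* if the steps are standard normal.

A Gaussian window has density proportional to $\exp(-\frac12\sum_t(x(t+1)-x(t))^2)$ on the vectors of mean zero. The discrete cosine transform diagonalizes this quadratic form and gives
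$$x=\sum_{j=1}^{l-1}\frac{G_j}{\sqrt{\lambda_j}}\,\varphi_j,\qquad \varphi_j(t)=\sqrt{\frac2l}\cos\frac{\pi j(t-\frac12)}{l},\qquad \lambda_j=4\sin^2\frac{\pi j}{2l}. \tag{1}$$
The $G_j$ are independent standard normal variables, and the $\varphi_j$ are orthonormal. We call $\varphi=\varphi_1$ the *half cosine* and write $\lambda=\lambda_1\sim\pi^2/l^2$.

Limits are taken along sequences $(n,l)$ with
$$l\to\infty,\qquad L=\log(n/l)\to\infty,\qquad L=O(l). \tag{2}$$
"With high probability" (w.h.p.) means with probability tending to 1. Constants $c,C>0$ may depend on parameters declared fixed and on the bound for $L/l$. The symbol $\asymp$ denotes equality up to such constants.

## 3 Related Work

*Artifacts of subsequence mining.* Keogh and Lin [3] found that clustering all sliding windows produces sinusoidal cluster centers, and they proposed motifs as a remedy. Idé [4] explained the effect spectrally. Those sinusoids are averages of many windows, whereas ours are individual subsequences selected by motif discovery itself. Dau and Keogh [5] describe an empirical bias of motif discovery towards simple shapes. Theorem 1 identifies the limit of this bias on Gaussian walks.

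*Significance of motifs.* Castro and Azevedo [6] test motif counts after discretization, and Serrà et al. [7] fit parametric distributions to subsequence distances. Neither derives the optimal motif set of a random process.

*Nonsense correlation.* For disjoint windows, $\langle u_i,u_{i'}\rangle$ is Yule's "nonsense correlation" of two independent walks. In the Brownian limit, its variance was found by Ernst, Shepp and Wyner [8], and higher moments by Ernst, Rogers and Zhou [9]. The closest earlier work is the recent preprint [10]. It gives exact laws for two and three walks, including the behavior of the two-walk density near its endpoints.

We claim no novelty for the tail of a single Brownian pair, and we do not use those results. To our knowledge, the limiting shape, the optimum over sliding windows for general $k$, its dependence on $L/l$, and the heavy-tail transition are new.

*Extremal matches.* For words over a finite alphabet, the analogous subject is the Erdős–Rényi law with shifts [11]. A Motiflet is also a clique in a random geometric graph. Such cliques have been studied for independent points in fixed dimension [12] and on high-dimensional spheres [13]. Our points are dependent and strongly anisotropic.

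*Techniques.* We use Laplace transforms for Gaussian small-ball probabilities (see [14]), the truncated second moment of a likelihood ratio (as in [15]), and strong approximation [16, 17]. The main additional ingredient is Lemma 5, which handles windows that share points.

## 4 k-Motiflets of a Gaussian Random Walk

For $k\ge2$ put
$$\alpha=1-\frac1k,\qquad e_k=\frac{\sqrt\lambda}{\sqrt{2\alpha}\,\sinh\!\big(L/(\alpha l)\big)}.$$
Under (2), we have $e_k\asymp1/L$ uniformly in $k$.

**Theorem 1.** *Let $T$ be a Gaussian random walk, assume (2), and let $K\ge2$ satisfy $\log K=o(L)$. For every fixed $\eta>0$, the following hold w.h.p.*

*(a) For all $2\le k\le K$, we have $|D_k/e_k-1|\le\eta$.*

*(b) For all $2\le k\le K$ and every top $k$-Motiflet, there is a sign $\sigma$ such that all its shapes satisfy $|u_i-\sigma\varphi|\le\eta$.*

*(c) For fixed $k$, every pairwise distance between the shapes of a top $k$-Motiflet lies in $[(1-\eta)e_k,(1+\eta)e_k]$.*

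For example, if $L=o(l)$, the top pair motif has correlation $1-(\pi^2/8+o(1))/L^2$.

Section 4.1 gives the intuition and Section 4.2 collects tools. Sections 4.3 and 4.4 exclude sets that are too tight or have the wrong shape. Section 4.5 finds a set of extent close to $\sqrt l\,e_k$, and Section 4.6 combines the two bounds.

### 4.1 Intuition

This subsection is informal and assumes $L\ll l$. Because of z-normalization, windows can become similar in two ways. Their fine fluctuations can agree, or a large common trend can make those fluctuations negligible. The best sets use both.

Call the negative logarithm of a probability its cost. By (1), the cheapest trend of a given norm is the half cosine, and $G_1^2\approx A$ costs $A/2$. Given this trend, bringing $k$ shapes within distance $\varepsilon$ costs about $\alpha\pi^2/(4A\varepsilon^2)$ per window. The sum of the two costs has minimum $\pi\sqrt{\alpha/2}/\varepsilon$.

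Each window has about $n/l$ essentially different positions, so it can afford a cost of $L$. This gives $\varepsilon=\pi\sqrt{\alpha/2}/L$. Any other trend is more expensive by a constant factor and therefore loses.

### 4.2 Gaussian Estimates

For $s>0$, define $\theta(s)=2\operatorname{arsinh}(\sqrt s/2)$. Equivalently, $s=2\cosh\theta-2$. Note that $s\,\theta'(s)=\tanh(\theta/2)$.

**Lemma 2.** *A Gaussian window $x$ of length $m$ satisfies $\mathbb E e^{-s|x|^2/2}=e^{-\psi_m(s)/2}$, where, with $\theta=\theta(s)$,*
$$\psi_m(s)=\sum_{j=1}^{m-1}\log\Big(1+\frac{s}{4\sin^2(\pi j/2m)}\Big)=\log\frac{\sinh m\theta}{m\sinh\theta}.$$
*Moreover:*

*(a) $(m-1)\theta-\log(1+2m\theta)\le\psi_m(s)\le m\theta$.*

*(b) $m\tanh(\theta/2)-1\le s\psi_m'(s)\le m\tanh(\theta/2)$.*

*(c) The functions $r\mapsto\psi_m(s/r)$ and $r\mapsto\theta(s/r)$ are decreasing and convex. For $0<\kappa\le1$, we have $\theta(\kappa^2s)\ge\kappa\,\theta(s)$.*

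*Proof.* The sum follows from (1). The closed form is the Chebyshev factorization $\prod_{j<m}(2\cosh\theta-2\cos\frac{\pi j}m)=\sinh m\theta/\sinh\theta$, divided by its value at $\theta=0$.

Since $e^{\psi_m}=\frac1m\sum_{t=0}^{m-1}e^{(m-1-2t)\theta}$, we have $\psi_m\le m\theta$ and $d\psi_m/d\theta\le m$. Also $d\psi_m/d\theta=m\coth m\theta-\coth\theta\ge m-\coth\theta$. Multiplying by $\tanh(\theta/2)$ gives (b). The lower bound in (a) follows from $1-e^{-z}\ge z/(1+z)$ and $\sinh\theta\le\theta e^\theta$.

For (c), each function $\log(1+c/r)$ is decreasing and convex. The derivative of $\theta(s/r)$ is $-\tanh(\theta(s/r)/2)/r$, which is negative and increasing. The last claim is the concavity of arsinh. ∎

We will use the parameters
$$\theta_0=\frac{2L}{\alpha l},\qquad s_0=4\sinh^2\frac{\theta_0}2,\qquad A=\alpha l\tanh\frac{\theta_0}2 .$$
By (2), $\theta_0$ is bounded and $cL\le A\le L$. Substitution gives
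$$e_k^2=\frac{2\lambda}{\alpha s_0}=\frac{\lambda\,l}{A\sinh\theta_0}. \tag{3}$$
Furthermore,
$$Ar+\alpha l\,\theta(s_0/r)\ge A+2L\qquad\text{for all }r>0, \tag{4}$$
because the left side is convex and has derivative zero at $r=1$.

**Lemma 3.**

*(a) If $B,Q$ are nonnegative quadratic forms of a centered Gaussian vector and $\mathbb Ee^{B/2}<\infty$, then $\mathbb Ee^{(B-Q)/2}\le\mathbb Ee^{B/2}\,\mathbb Ee^{-Q/2}$.*

*(b) If $Y$ is a centered Gaussian vector and $v$ is deterministic, then $\mathbb Ee^{-|Y+v|^2/2}\le\mathbb Ee^{-|Y|^2/2}$.*

*(c) Let $x_1,\dots,x_p$ be independent Gaussian windows of length $l$. Let $y_a=x_a/R_a$, where $R_a>0$ and $\sum_a R_a^2\le p\rho$, and let $\bar y$ be their mean. For $\beta>0$,*
$$\mathbb E\exp\Big(-\frac\beta2\sum_a|y_a-\bar y|^2\Big)\le\exp\Big(-\frac{p-1}2\,\psi_l(\beta/\rho)\Big).$$

*Proof.* (a) Write the forms as matrices in standard Gaussian coordinates. Then
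$$\det(I-B+Q)=\det(I-B)\det\big(I+Q^{1/2}(I-B)^{-1}Q^{1/2}\big)\ge\det(I-B)\det(I+Q).$$

(b) Write $e^{-|z|^2/2}=\mathbb Ee^{\mathrm i\langle z,G\rangle}$ for a standard Gaussian vector $G$, and use that the characteristic function of $Y$ is positive.

(c) In mode $j$ of (1), the coefficient of $y_a$ has variance $v_a=1/(\lambda_jR_a^2)$. By the rank-one determinant formula, this mode contributes the power $-1/2$ of
$$\prod_a(1+\beta v_a)\cdot\frac1p\sum_a\frac1{1+\beta v_a}\ \ge\ \prod_a(1+\beta v_a)^{1-1/p},$$
where the inequality is AM–GM. Multiply over $j$ and apply Jensen's inequality with Lemma 2(c). ∎

To charge for trends, we use the quadratic form
$$B(x)=\lambda\big(2|x|^2-\langle x,\varphi\rangle^2\big)=G_1^2+\sum_{j\ge2}\frac{2\lambda}{\lambda_j}G_j^2 .$$
For $j\ge2$ and $l\ge3$, we have $\lambda_j/\lambda\ge\max(3,4j^2/\pi^2)$. Hence, for fixed $\gamma\in(0,1)$,
$$\mathbb Ee^{(1-\gamma)B(x)/2}\le C. \tag{5}$$

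The next lemma reduces the $n$ offsets to a grid of $e^{L+o(L)}$ offsets. Extend the walk to length $2n$ and put $g=\max(1,\lfloor l/L^8\rfloor)$.

**Lemma 4.** *W.h.p., every window satisfies $l/(2L)\le|x_i|\le2lL$. In addition, if $g>1$, then $|u_i-u_{i'}|\le L^{-2}$ whenever $|i-i'|\le g$.*

*Proof.* At most $4e^LL^8$ offsets are multiples of $g$. Choose $s$ with $\theta(s)=5L/l$, so that $s=O(L^2/l^2)$. Lemma 2 gives
$$\mathbb P(|x|\le l/L)\le\exp\Big(\frac{sl^2}{2L^2}-\frac{\psi_l(s)}2\Big)=O(e^{-2L}).$$
By (5) and $B(x)\ge\lambda|x|^2$, we also have $\mathbb P(|x|\ge lL)\le Ce^{-cL^2}$. Thus w.h.p. all grid windows have norm in $[l/L,lL]$. This settles the case $g=1$.

If $g>1$, the Gaussian maximal inequality and a union bound show that w.h.p. the walk oscillates by $O(\sqrt{gL})$ on every grid cell. Then $|x_i-x_{i'}|=O(\sqrt{lgL})=O(lL^{-7/2})$ for $|i-i'|\le g$. Both claims follow. ∎

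### 4.3 Windows That Share Points

Order an admissible set by offset, and cut it wherever two consecutive windows are disjoint. We call the resulting parts *clusters*.

A set with $q$ clusters has only about $e^{qL}$ positions. On the other hand, its windows are dependent, and one trend may serve two of them. The next lemma bounds this advantage.

**Lemma 5.** *Fix $k\ge2$ and $\gamma\in(0,1)$, and let $l$ be large. Consider $k$ Gaussian windows at admissible offsets, forming $q$ clusters. Let $y_a=x_a/R_a$ for deterministic $R_a>0$. Then there exist*

- *a form $Q=\sum_{a<b}\omega_{ab}|y_a-y_b|^2$ with $\sum_{a<b}\omega_{ab}=q\alpha/2$ and all $\omega_{ab}\ge c_k>0$, and*
- *a subset $I$ of pairwise disjoint windows and a number $\rho>0$ with $\sum_{a\in I}R_a^2\ge q\rho$,*

*such that for all $\beta>0$,*
$$-2\log\mathbb Ee^{-\beta Q/2}\ge(1-\gamma)\,q\alpha l\,\theta(\beta/\rho)-C. \tag{6}$$
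*Here $c_k$ depends only on $k$, and $C$ only on $k$ and $\gamma$.*

*Proof.* Put $h=\lfloor l/2\rfloor$. For large $l$ and all $s>0$, Lemma 2(a) gives
$$\psi_l(s)\ge(1-\gamma)l\,\theta(s)-C,\qquad\psi_h(s)\ge(1-\gamma)\tfrac l2\,\theta(s)-C. \tag{7}$$
Increasing $Q$ preserves (6). If a form with nonnegative weights satisfies (6) and has total weight strictly below $q\alpha/2$, we may therefore *pad* it by spreading the missing weight equally over all pairs. Our weights will depend only on the sequence of cluster sizes. There are finitely many such sequences, which gives $c_k$.

*Case 1: some cluster has at least three windows.* Let $I$ contain the first window of every cluster and the third window of one cluster. These $q+1$ windows are pairwise disjoint. Let $\rho$ be the mean of their $R_a^2$, let $\bar y$ be the mean of their $y_a$, and put $Q=\alpha^2\sum_{a\in I}|y_a-\bar y|^2$.

By Lemma 3(c), the left side of (6) is at least $q\,\psi_l(\alpha^2\beta/\rho)$. Now (7) and Lemma 2(c) give (6). The total weight is $\alpha^2q/2<q\alpha/2$, so we pad.

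*Case 2: every cluster has at most two windows.* Call the first window of a cluster its *leader* and the second, if present, its *follower*. There are $f=k-q$ followers, and
$$q\alpha=q-1+f/k.$$
Let $I$ contain a window of largest $R_a$ from each cluster, and let $\rho$ be the mean of $R_a^2$ over $I$. In the rest of the proof, $a$ ranges over leaders, $b$ over followers, and $\bar y$ is the mean of the leaders. Both $\sum_aR_a^2$ and $\sum_bR_b^2$ are at most $q\rho$. Put
$$Q_0=\sum_a|y_a-\bar y|^2,\qquad Q_1=\sum_b|y_b-\bar y|^2 .$$
If $f=0$, then $Q=Q_0$ works by Lemma 3(c) and (7). Otherwise set
$$\kappa=\frac{2f}{(f+1)k}<1,\qquad w=\frac{\kappa^2q}f,\qquad Q=Q_0+wQ_1 .$$
Since $\sum_a|y_b-y_a|^2=q|y_b-\bar y|^2+Q_0$, we have
$$Q=(1-\kappa^2)Q_0+\frac{\kappa^2}f\sum_{a,b}|y_a-y_b|^2 .$$
The total weight of this form is $\frac12\big(q-1+\kappa^2(q+1)\big)$, and
$$\kappa^2(q+1)=\frac fk\cdot\frac{4f}{(f+1)^2}\cdot\frac{q+1}k\le\frac fk .$$
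For $f=1$, equality holds and every pair has positive weight. For $f\ge2$, the inequality is strict and we pad.

It remains to prove (6). Let $\Pi_1$ restrict a vector to its first $h$ coordinates and subtract their mean. Define $\Pi_2$ in the same way for the last $h$ coordinates. Then $|v|^2\ge|\Pi_1v|^2+|\Pi_2v|^2$.

Admissibility has two consequences. The steps inside a leader's first half belong to no other window of the set. The same holds for the steps inside a follower's second half. We integrate in three stages.

*First halves.* For $1\le t<h$, let $z_a(t)$ be the $t$-th step of leader $a$, divided by $R_a$. Put
$$\zeta(t)=\frac{\sum_aR_a^2z_a(t)}{\sum_aR_a^2}.$$
The $\zeta(t)$ are independent Gaussians of variance $1/\sum_aR_a^2$, and they are uncorrelated with all $z_a(t)-\zeta(t)$. Condition on these differences and on all steps outside the leaders' first halves. This fixes $Q_0$, the followers, and all vectors $\Pi_2(y_b-\bar y)$. It leaves the law of $\zeta$ unchanged.

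The vector $\Pi_1\bar y$ is now a fixed vector plus the centered walk $\hat\zeta$ with steps $\zeta(t)$. By convexity, $\sum_b|\Pi_1(y_b-\bar y)|^2\ge f|\hat\zeta+v|^2$ for a fixed $v$. By Lemma 3(b), integrating over $\zeta$ contributes a factor of at most
$$\exp\Big(-\tfrac12\psi_h\Big(\frac{\beta wf}{\sum_aR_a^2}\Big)\Big)\le\exp\big(-\tfrac12\psi_h(\kappa^2\beta/\rho)\big).$$

*Second halves.* Given the leaders, the vectors $\Pi_2x_b$ are independent Gaussian windows of length $h$. By Lemma 3(b) and Jensen's inequality, they contribute at most
$$\exp\Big(-\tfrac12\sum_b\psi_h(\beta w/R_b^2)\Big)\le\exp\big(-\tfrac f2\psi_h(\kappa^2\beta/\rho)\big).$$

*Leaders.* Lemma 3(c) applies to the remaining factor $e^{-\beta Q_0/2}$.

Altogether, the left side of (6) is at least
$$(q-1)\psi_l(\beta/\rho)+(f+1)\psi_h(\kappa^2\beta/\rho).$$
Since $(f+1)\kappa/2=f/k$, inequality (6) follows from (7) and Lemma 2(c). ∎

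### 4.4 Excluding Tighter Sets and Other Shapes

**Proposition 6.** *Assume (2). Fix $k\ge2$, $\delta\in[0,1]$ and $\eta\in(0,1)$, and put $\varepsilon^2=(1+\delta)e_k^2$. There is a constant $\gamma>0$ such that w.h.p. a Gaussian walk has no admissible $k$-set with both of the following properties:*

1. *All its shapes satisfy $\langle u_i,\varphi\rangle^2\le1-\delta$.*
2. *All squared distances between its shapes are at most $(1+\gamma)\varepsilon^2$, and at least one is at most $(1-\eta)\varepsilon^2$.*

*This remains true if every shape is first moved arbitrarily by at most $L^{-2}$.*

*Proof.* Suppose that the conclusion of Lemma 4 holds and that such a set exists, with offsets $i_1<\dots<i_k$.

*Discretization.* If $g>1$, replace $i_a$ by $g(\lceil i_a/g\rceil+a-1)$. No gap shrinks, so the set remains admissible. Each offset moves by at most $kg$.

For each resulting window $x_a$, let $R_a$ be the largest integer power of $1+L^{-2}$ not exceeding $|x_a|$, and put $y_a=x_a/R_a$. Each $y_a$ is within $O(L^{-2})=o(\varepsilon)$ of the shape we started with, even if that shape was moved.

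Write $\lambda'=(1+\delta)\lambda$. For large $n$, the following event $\mathcal E$ then occurs:

- $B(x_a)\ge(1-\gamma)\lambda'R_a^2$ for all $a$;
- all $|y_a-y_b|^2$ are at most $(1+2\gamma)\varepsilon^2$, and one is at most $(1-\eta/2)\varepsilon^2$.

The first offset of a cluster has $O(e^LL^8)$ possible values. Every other offset has $O(L^8)$, and every $R_a$ has $O(L^3)$. Thus there are $e^{qL}L^{O(1)}$ choices with $q$ clusters. It suffices to show that $\mathbb P(\mathcal E)\le Ce^{-(1+c)qL}$ for each fixed choice.

*Probability of one choice.* Take $Q$, $I$ and $\rho$ from Lemma 5, and set
$$\beta=s_0A/\lambda',\qquad r=\lambda'\rho/A.$$
Then $\beta/\rho=s_0/r$, and $\beta\alpha\varepsilon^2/2=A$ by (3).

Put $\eta'=c_k\eta/(2k)$ and require $\gamma\le\eta'/2$. On $\mathcal E$, the bounds on the weights of $Q$ and on $\rho$ give
$$\beta Q\le(1-\eta')\,qA,\qquad\sum_{a\in I}B(x_a)\ge(1-\gamma)\,qAr .$$
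Apply Markov's inequality to $\exp\big(\frac{1-\gamma}2\sum_{a\in I}B(x_a)-\frac\beta2Q\big)$. Lemma 3(a) bounds its expectation by a product of two expectations. The first is bounded by (5), since the windows in $I$ are independent. The second is controlled by (6). We obtain
$$
\begin{aligned}
-2\log\mathbb P(\mathcal E)&\ge q\Big[(1-\gamma)^2\big(Ar+\alpha l\,\theta(s_0/r)\big)-(1-\eta')A\Big]-C\\
&\ge q\Big[(1-\gamma)^2(A+2L)-(1-\eta')A\Big]-C,
\end{aligned}
$$
where the second line uses (4). Since $A\asymp L$, the last bracket is at least $2(1+c)L$ when the constant $\gamma$ is small enough. ∎

### 4.5 Finding a Tight Set

**Proposition 7.** *Assume (2), and let $k=k(n)\ge2$ satisfy $\log k=o(L)$. For every fixed $\eta\in(0,1/2)$, a Gaussian walk w.h.p. satisfies $D_k\le(1+C\eta)e_k$, where $C$ does not depend on $\eta$ or $k$.*

*Proof.* We use only the $\lfloor n/l\rfloor$ disjoint windows at offsets $1,l+1,2l+1,\dots$, which are independent.

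*Selecting a trend.* Keep the windows with $G_1\in[\sqrt A,\sqrt A+1/L]$. Each is kept with probability at least $ce^{-A/2}/L$. Since $A\le L$, w.h.p. at least
$$M=\big\lceil\exp(L-A/2-\eta L/8)\big\rceil$$
are kept. Condition on all coefficients $G_1$. In the first $M$ kept windows, replace $G_1$ by a fresh standard normal variable. This produces independent vectors $w_1,\dots,w_M$ with the law $P$ of an unconditioned window.

For two kept windows,
$$|u_a-u_b|^2\le\frac{|x_a-x_b|^2}{|x_a||x_b|}\le\frac{L^{-2}+\lambda|w_a-w_b|^2}A .$$
Choose $s$ such that $\theta=\theta(s)=(1-\eta)\theta_0$. As $\theta_0$ is bounded, $\sinh\theta_0/\sinh\theta\le1+C\eta$. Also $L^{-2}/A=o(e_k^2)$. By (3), it suffices to find $k$ of the $w_a$ such that
$$|w_a-w_b|^2\le(1+\eta)\,l/\sinh\theta\quad\text{for all pairs}. \tag{8}$$

*A tilted law.* Let $\nu$ be the law on $k$-tuples whose density with respect to $P^{\otimes k}$ is proportional to $\exp(-\frac s2\sum_a|w_a-\bar w|^2)$. The modes remain independent under $\nu$. In mode $j$, the $k$ coefficients multiplied by $\sqrt{\lambda_j}$ have covariance
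$$v_j\,\mathrm{Id}+\frac{1-v_j}k\mathbf 1\mathbf 1^{\!\top},\qquad v_j=\frac{\lambda_j}{\lambda_j+s}.$$

In particular, $|w_a-w_b|^2$ is distributed as $\sum_j\frac2{\lambda_j+s}G_j^2$. By Lemma 2(b), its mean is $2\psi_l'(s)\le l/\sinh\theta$. Every coefficient is at most $2/s$, and
$$\frac{l/\sinh\theta}{2/s}=l\tanh(\theta/2)\asymp L.$$
Bernstein's inequality for weighted chi-squared sums shows that (8) fails with $\nu$-probability at most $k^2e^{-cL}=o(1)$.

*Marginal densities.* Let $\Phi_p$ be the density of $p$ members under $\nu$, with respect to $P^{\otimes p}$. In mode $j$, their scaled covariance has the eigenvalue $v_j$ with multiplicity $p-1$ and one further eigenvalue $p/k+(1-p/k)v_j$.

Put $\Delta(v)=\frac12(v-1-\log v)$. Under $\nu$,
$$\log\Phi_p=\sum_v\Delta(v)+\sum_v\frac{1-v}2\,(1-G_v^2), \tag{9}$$
where $v$ runs over all these eigenvalues, with multiplicity, and the $G_v$ are independent standard normal variables. Since $\Delta$ is convex and $\Delta(1)=0$, the first sum is at most $pH$, where
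$$H=\alpha\sum_j\Delta(v_j)=\frac\alpha2\big(\psi_l(s)-s\psi_l'(s)\big)\le\frac{\alpha l}2\Big(\theta-\tanh\frac\theta2\Big)+\frac12 .$$
The function $\theta-\tanh(\theta/2)$ has derivative at least $1/2$. Comparing with its value at $\theta_0$ gives
$$H\le L-A/2-\eta L/2+1/2.$$
Set $\Lambda=L-A/2-\eta L/4$. We have $\mathbb Ee^{t(1-G^2)}\le e^{t^2}$ for $t\ge0$, and $(1-v)^2/4\le\Delta(v)$ for $0<v\le1$. Chernoff's bound applied to (9) therefore yields
$$\nu\big(\Phi_p>e^{p\Lambda}\big)\le\exp\Big(-\frac{p(\Lambda-H)^2}{4H}\Big)\le e^{-cpL}.$$

Call a $k$-tuple *good* if it satisfies (8) and every nonempty subtuple of size $p$ satisfies $\Phi_p\le e^{p\Lambda}$. Since $\sum_{p\ge1}k^pe^{-cpL}=o(1)$, we have $\nu(\text{good})=1-o(1)$.

*Second moment.* Return to the independent vectors $w_1,\dots,w_M$. Let $Z$ be the average of $\Phi_k\mathbf 1_{\rm good}$ over their $k$-subsets. Then $\mathbb EZ=\nu(\text{good})=1-o(1)$.

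Consider two subsets with $p$ common members. Integrating out the other members bounds the expected product of their terms by
$$\mathbb E\big[\Phi_p^2\,\mathbf 1\{\Phi_p\le e^{p\Lambda}\}\big]\le e^{p\Lambda},$$
where $\Phi_0=1$. The fraction of pairs of subsets with $p$ common members is at most $(k^2/M)^p$. Hence
$$\mathbb EZ^2\le\sum_{p\ge0}\big(k^2e^\Lambda/M\big)^p\le\sum_{p\ge0}\big(k^2e^{-\eta L/8}\big)^p=1+o(1).$$
Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$, and w.h.p. a good subset exists. ∎

### 4.6 Proof of Theorem 1

For fixed $k$, Proposition 6 with $\delta=0$ and Proposition 7 show that $D_k/e_k\to1$ in probability. In particular, $D_k^2\le(1+\gamma)e_k^2$ w.h.p. Proposition 6 then excludes even a single pair at squared distance at most $(1-\eta)e_k^2$. This proves (c).

Let $e_\infty$ be the value of $e_k$ at $\alpha=1$. Since $L/l$ is bounded, $e_k/e_\infty\to1$ as $k\to\infty$, uniformly in $n$. Choose a large constant $k_0$. The sizes $k\le k_0$ are covered above. For $k_0\le k\le K$, use $D_{k_0}\le D_k\le D_K$ and apply Proposition 7 to $K$. This proves (a).

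For (b), fix $\delta\in(0,1/2)$. Choose $k_0$ such that $e_k^2\le(1+\delta/4)e_{k_0}^2$ for all $k\ge k_0$. Suppose that a top $k$-Motiflet with $k\le K$ has a shape with $\langle u_i,\varphi\rangle^2\le1-2\delta$. Since $D_K\to0$ in probability, w.h.p. all its shapes then satisfy $\langle u_i,\varphi\rangle^2\le1-\delta$.

Take any $k'=\min(k,k_0)$ of these shapes. By (a), w.h.p. their squared distances are at most $(1+\delta/2)e_{k'}^2$. Proposition 6 excludes this for each of the finitely many $k'\le k_0$.

As $\delta$ is arbitrary, all shapes are uniformly close to $\varphi$ or $-\varphi$. Within one Motiflet the signs agree, again because $D_K\to0$. ∎

## 5 Parameter Selection

The method of [1] selects $k$ from the plot of $EF$. It reports an elbow at $k$ if
$$\frac{EF(k+1)-EF(k)+\epsilon}{EF(k)-EF(k-1)+\epsilon}$$
exceeds a threshold, by default 5. Here $\epsilon\ge0$ guards against division by zero. A slowly rising stretch of the plot is read as one motif set gaining occurrences one at a time.

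On random walks, Theorem 1 supports the elbow rule for bounded $k$. It also shows that the absence of elbows does not imply nested sets.

**Corollary 8.** *Let $T$ be a Gaussian random walk, assume (2) with $L\le l$, and fix $K$. The following hold w.h.p.*

*(a) With any threshold of at least 1, no elbow is reported at any $3\le k\le K$.*

*(b) For $2\le k<k'\le K$, a top $k$-Motiflet and a top $k'$-Motiflet have at most one offset in common.*

*Proof.* Put $y=L/l$. Then $Le_k\sim\frac\pi{\sqrt2}F_y(k)$, where
$$F_y(k)=\frac y{\sqrt\alpha\,\sinh(y/\alpha)},\qquad F_0(k)=\sqrt\alpha .$$
Treat $k\ge2$ as a real variable. Let $z=y/\alpha\le2$ and $m=z\coth z-\frac12$, with $m=\frac12$ at $z=0$. Then $\frac12\le m\le\frac52$, and $m$ is nonincreasing in $k$. Differentiation gives
$$F_y'=\frac{m\,F_y}{k(k-1)}>0,\qquad(\log F_y')'\le\frac{m-(2k-1)}{k(k-1)}<0 .$$
So $F_y$ is strictly increasing and strictly concave. By continuity in $y\in[0,1]$, its first and second differences on $\{2,\dots,K+1\}$ are bounded away from zero.

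By Theorem 1(a), the increments of $EF$ in this range are w.h.p. positive and decreasing, which proves (a). By Theorem 1(c), two common shapes would have distance both $(1+o(1))e_k$ and $(1+o(1))e_{k'}$. This is impossible, which proves (b). ∎

Part (b) concerns exact offsets. It does not exclude that members of one set are shifted copies of members of the other.

## 6 Other Step Distributions

We now determine how far the cosine law extends beyond Gaussian steps. For $1\le m<l$, let $\chi_m$ be the indicator vector of $\{m+1,\dots,l\}$ with its mean subtracted. We call $\pm\chi_m/|\chi_m|$ a *jump shape*.

**Theorem 9.** *Let $T$ be a random walk with a fixed step distribution. Let $\tau>2$ and $l,L\to\infty$.*

*(a) Suppose that $\mathbb E|\xi|^\tau<\infty$ and $n\le l^\mu$ for a fixed $\mu<\tau/2$. Then the conclusions of Theorem 1 and Corollary 8 hold.*

*(b) Suppose that $\xi$ is symmetric, that $\mathbb P(|\xi|>t)\asymp t^{-\tau}$ as $t\to\infty$, and that $n=l^{\mu+o(1)}$ for a fixed $\mu>\tau/2$. For fixed $k$, w.h.p.*
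$$D_k=l^{1/2}\,n^{-1/\tau+o(1)},$$
*and all shapes of a top $k$-Motiflet are within $o(1)$ of a common jump shape.*

The distributions in (b) have all moments of order below $\tau$. By (a), they follow the cosine law when $1<\mu<\tau/2$. The transition therefore occurs at the exponent $\mu=\tau/2$. For cubic tails, this is $n=l^{3/2}$.

*Proof of (a).* We use the strong approximation theorem of Komlós, Major and Tusnády [16] and Major [17]. It states that a walk with i.i.d. steps of mean 0, variance 1 and finite moment of order $\tau>2$ can be coupled with a Gaussian walk $\tilde X$ such that $X_t-\tilde X_t=o(t^{1/\tau})$ almost surely.

Under this coupling, w.h.p. $|x_i-\tilde x_i|\le\sqrt l\,n^{1/\tau}$ for all $i$. Since $L=O(\log l)$, Lemma 4 gives
$$\max_i|u_i-\tilde u_i|=O\big(L\,l^{\mu/\tau-1/2}\big)\le L^{-2}$$
for large $n$. Propositions 6 and 7 both tolerate this displacement. Theorem 1 and Corollary 8 were deduced from these propositions alone. ∎

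*Proof of (b).* We show that a close match needs a large norm, that a large norm comes from a single step, and that large steps do give close matches.

*Close matches need large norms.* Fix two admissible offsets $i,i'$. The first halves of their windows involve disjoint sets of steps. Condition on the first half of window $i'$. Divide the first half of the coordinates into $\lceil3\log_2n\rceil$ blocks of a common length $b\asymp l/\log n$, discarding any remainder.

For each block, choose a unit vector $v$ that is orthogonal to $x_{i'}$ and lies in the span of the block's first two cosine vectors from (1). These vectors have sum zero, so $v$ can be chosen using only the conditioned steps.

The variables $\langle v,x_i\rangle$ for different blocks are conditionally independent. Each is a weighted sum of steps, with weights at most $\sqrt b$ in absolute value. Its variance is $\asymp b^2$, because covariances agree with the Gaussian case. Lindeberg's central limit theorem gives $\mathbb P(|\langle v,x_i\rangle|\ge cb)\ge1/2$, uniformly in $v$.

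Hence, with probability at least $1-n^{-3}$, some block has $|\langle v,x_i\rangle|\ge cb$. By a union bound, w.h.p. no window is zero and
$$|u_i-u_{i'}|\ge\frac{c\,l}{|x_i|\log n}\quad\text{for all admissible pairs}. \tag{10}$$

*Large norms come from one step.* Put $t=n^{1/\tau-\delta}$. Since $\mu>\tau/2>1$, we can fix $\delta>0$ so small that $t\ge\sqrt l$ and $nl\,t^{-2\tau}\to0$. Then w.h.p. no two steps larger than $t$ in absolute value lie within distance $l$ of each other.

The truncated steps $\xi\mathbf 1\{|\xi|\le t\}$ are centered. By Bernstein's inequality, w.h.p. their sums over all intervals of length at most $l$ are $O(t\log n)$. Thus every window can be written as
$$x_i=J\chi_m+r_i,\qquad|r_i|=O(\sqrt l\,t\log n), \tag{11}$$
where $J$ is zero or a step of the walk.

W.h.p., all steps are at most $n^{1/\tau}\log n$ in absolute value. Now (10) and (11) give $D_k\ge c\sqrt l\,n^{-1/\tau}/\log^2n$.

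*Large steps give close matches.* The number of steps exceeding $n^{1/\tau}/\log n$ in absolute value is binomial with mean $\asymp\log^\tau n$. W.h.p. there are at least $2k$ of them, and they are more than $l$ apart from each other and from the ends of the series. Condition on their positions and values. The other steps remain independent and symmetric, with variance at most 1.

Choose $k$ of the large steps with a common sign. Around each, place a window so that the step lies between positions $h=\lfloor l/2\rfloor$ and $h+1$. These windows are disjoint and have the form $J\chi_h+r$ with $\mathbb E|r|^2\le l^2$. W.h.p. all $k$ remainders satisfy $|r|\le l\log n$. Since $|\chi_h|\asymp\sqrt l$, we obtain
$$D_k\le C\sqrt l\,n^{-1/\tau}\log^2n=o(1).$$

This proves the claim about $D_k$. By (10), every member of a top Motiflet therefore has $|x_i|\ge c\sqrt l\,n^{1/\tau}/\log^3n$. This dominates the remainder in (11), so each shape is within $o(1)$ of a jump shape. Since $D_k=o(1)$, one jump shape serves for all members. ∎

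## 7 Conclusion

When $l$ and $L=\log(n/l)$ grow with $L=O(l)$, the top Motiflets of a Gaussian random walk are half cosines for all $k\le(n/l)^{o(1)}$, and their extents follow an explicit curve. For symmetric power-law steps of index $\tau>2$ and fixed $k$, the cosine gives way to a jump once the exponent $\log n/\log l$ passes $\tau/2$. High similarity, a clean shape and reproducibility across recordings can therefore all occur without any repeated structure in the generating process.

Our results are first-order limits in the slowly growing quantity $L$, so they do not yet provide calibrated finite-sample tests. Three questions remain open: the fluctuations of $EF(k)$, the range in which $k$ is a fixed power of $n/l$, and the output of the nearest-neighbor heuristic of [1] for $k\ge3$.
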